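\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\rt}{\tilde{\rho}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Unavoidable Edge Violations in Lossless Convexification with Piecewise Linear Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless Convexification (LCvx) replaces the nonconvex constraint $\rmin\le\|u\|\le\rmax$ by convex ones. With piecewise linear controls, the resulting solution can break the lower bound between grid points. Kiami confined these violations to $2n_x+2$ edges of the grid, where $n_x$ is the state dimension, assuming that the problem is normal and that an auxiliary rate constraint becomes inactive. We ask whether this count can be lowered and whether these two assumptions can be removed.

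We consider controllable linear systems under standard constraint qualifications. With the two assumptions, the count can be lowered to $2n_x-2$ and in general no further. Without them, on any uniform grid, some control meeting the terminal constraint and the upper bound violates at most
$$\max\{2,\pi/\theta\}(n_x-1)+\omega t_f/\theta+2$$
edges. Here $\theta=2\arccos(\rmin/\rmax)$, $\omega$ is the highest frequency of the system, and $t_f$ is the horizon. We construct instances showing that no algorithm can lower any of the coefficients $2$, $\pi/\theta$ and $1/\theta$. In particular, $2n_x+2$ edges suffice for all systems with real spectrum if and only if $\rmax\ge\sqrt2\,\rmin$. In that range we also determine, up to a constant factor, the worst-case extra cost of allowing only $k$ violated edges in problems with a fuel cost.
\end{abstract}

\section{Introduction}
Consider a system $\dot x=A_cx+B_cu$ with state $x(t)\in\R^{n_x}$ and input $u(t)\in\R^{n_u}$, whose actuator cannot be throttled below a level $\rmin>0$. Over a fixed horizon $t_f$, we wish to solve:
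\begin{problem}\label{prob:original}
\begin{align*}
\min_{x(t),u(t)}\quad & m(x(t_f))+\int_0^{t_f}l_c(\|u(t)\|)\,dt\\
\operatorname{s.t.}\quad & \dot x(t)=A_cx(t)+B_cu(t)\\
&\rmin\le\|u(t)\|\le\rmax\\
&x(0)=x_\textnormal{init},\quad G(x(t_f))=0
\end{align*}
\end{problem}
\noindent Here $m:\R^{n_x}\to\R$ is convex, $l_c$ is convex and strictly increasing, $G:\R^{n_x}\to\R^{n_G}$ is affine, $\rmin<\rmax$, and the norm is Euclidean. Lossless Convexification (LCvx) moves the lower bound onto a slack variable $\sigma\ge\|u\|$. In continuous time, and under suitable conditions, this does not change the solution \cite{ploen,blackmore}. On a grid it can.

\begin{definition}
Put $h=t_f/N$. The \emph{vertices} are the times $t_i=(i-1)h$ for $1\le i\le N+1$, and the \emph{edges} are the intervals $[t_i,t_{i+1}]$. Vertices $2,\dots,N$ and the edges between them are \emph{interior}. A \emph{control} is a function $u(t)=\sum_i\phi_i(t)u_i$, where $\phi_i$ is the piecewise linear hat function of vertex $i$ on $[0,t_f]$.
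\end{definition}

Exact integration gives dynamics of the form $x_{i+1}=Ax_i+B_0u_i+B_1u_{i+1}$, and hence
\begin{gather*}
x_{N+1}=e^{A_ct_f}x_\textnormal{init}+\sum_iM_iu_i,\\
M_i=\int_0^{t_f}\phi_i(t)e^{A_c(t_f-t)}B_c\,dt.
\end{gather*}
At interior vertices, $M_i=A^{N-i}(B_0+AB_1)$. Following Kiami \cite{kiami}, we allow the relaxation to use a raised lower bound $\rt\in[\rmin,\rmax]$:
\begin{problem}\label{prob:relaxed}
\begin{align*}
\min_{u,\sigma}\quad & m(x_{N+1})+\sum_{i=1}^{N+1}l_i(\sigma_i)\\
\operatorname{s.t.}\quad &\rt\le\sigma_i\le\rmax,\quad\|u_i\|\le\sigma_i,\quad G(x_{N+1})=0
\end{align*}
\end{problem}
\noindent The $l_i$ are convex and strictly increasing. Eliminating $\sigma$ leaves the objective
$$J_{\rt}(u)=m(x_{N+1})+\sum_il_i(\max\{\rt,\|u_i\|\}).$$

\begin{definition}
A control is \emph{admissible} if $G(x_{N+1})=0$ and $\|u_i\|\le\rmax$ for all $i$. It \emph{violates} an edge if $\|u(t)\|<\rmin$ somewhere on that edge, and $E(u)$ is the number of edges it violates. As in \cite{luo}, Problem \ref{prob:relaxed} is \emph{normal} if its optimal value exceeds the trivial bound $\inf\{m(x):G(x)=0\}+\sum_il_i(\rt)$.
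\end{definition}

For piecewise constant controls, Luo et al. \cite{luo} show that a normal problem has at most $n_x-1$ violations after a small random perturbation of $A$, and give a numerical example indicating that this is tight. The later works \cite{pointing,upadhyay} also use piecewise constant controls. The closest work to ours is that of Kiami \cite{kiami}, who treats piecewise linear controls by adding the rate constraint
\begin{equation}\label{eq:rate}
\|u_{i+1}-u_i\|\le\delta(\rt):=2\sqrt{\rt^2-\rmin^2}\qquad\forall i
\end{equation}
to Problem \ref{prob:relaxed}, and obtains $E(u)\le2n_x+2$. Besides normality and the perturbation, this rests on \cite[Assumption 2]{kiami}, which we call the \emph{rate assumption}. It requires the solutions of Problem \ref{prob:relaxed} to satisfy \eqref{eq:rate} strictly, without its being imposed, for all $\rt$ above some level inside the normal range. We know of no better bound for this setting, and of no lower bound. Two questions remain:
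\begin{enumerate}
\item Under the rate assumption, is $2n_x+2$ the right count?
\item Without it, how many violated edges can be forced on every admissible control, however it is computed?
\end{enumerate}

The answer to the first is $2n_x-2$. For the second, let $\nu\le n_x$ be the degree of the minimal polynomial of $A_c$, let $\omega\ge0$ be the largest imaginary part of its eigenvalues, and set
\begin{align*}
\theta(\rho)&=2\arccos(\rmin/\rho),\\
K(\theta)&=\max\Big\{2,\frac{\pi}{\theta}\Big\}(\nu-1)+\frac{\omega t_f}{\theta}.
\end{align*}
Geometrically, $\theta(\rho)$ is the largest angle that can be subtended by a chord of the sphere of radius $\rho$ that avoids the forbidden ball.

Section II shows, under controllability and constraint qualifications, that Problem \ref{prob:relaxed} with $\rt>\rmin$ has a solution violating at most $K(\theta(\rt))+2$ edges. Section III constructs instances showing that each coefficient of $K$ is optimal, and derives the threshold $\sqrt2$. Section IV determines the cost of a budget of violated edges. Section V gives the exact count for the double integrator.

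Several of our tools are classical. Bounding the rotation of a curve through the zeros of its projections is the Crofton argument of integral geometry, used for instance in \cite{milnor,ky}. We count those zeros by Voorhoeve's method \cite{voorhoeve}. The related question of how often continuous-time optimal controls switch is studied in \cite{qin,dalin}.

\section{Upper Bounds along the Edges}
In this section, we count violated edges by measuring how far the control direction can turn. We use neither the rate constraint nor a perturbation of $A$.

\begin{assumption}\label{as:main}
The following hold:
\begin{enumerate}
\item Some admissible control has $\|u_i\|<\rmax$ for all $i$.
\item The pair $(A_c,B_c)$ is controllable.
\item The affine map $u\mapsto G(x_{N+1})$ is onto $\R^{n_G}$.
\end{enumerate}
\end{assumption}

This is in force throughout the section. It is implied by \cite[Assumption 1]{kiami}, which also asks that $(A,B_0+AB_1)$ be controllable and excludes a case in which the zero control is optimal. All of our lower-bound instances satisfy that stronger version.

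\begin{definition}
The \emph{primer} of $\eta\in\R^{n_x}$ is $p(t)=B_c^\top e^{A_c^\top(t_f-t)}\eta$, with vertex values
$$p_i=\int_0^{t_f}\phi_i(t)p(t)\,dt=M_i^\top\eta.$$
Let $z$ be the number of vertices with $p_i=0$. Let $\alpha_i\in[0,\pi]$ be the angle between $p_i$ and $p_{i+1}$, with $\alpha_i=0$ if either vanishes. A control is \emph{aligned} at vertex $i$ if $p_i=0$, or if $u_i=r_ip_i/\|p_i\|$ with $r_i\ge\rt$.
\end{definition}

We start from the usual optimality conditions (compare \cite{luo,kiami}).
\begin{lemma}\label{lem:aligned}
If Problem \ref{prob:relaxed} is normal, then each solution is aligned at all vertices with the primer of some $\eta\ne0$.
\end{lemma}
\begin{proof}
By Slater's condition, a solution $u$ minimizes $J_{\rt}+\mu^\top G(x_{N+1})$ subject to $\|u_i\|\le\rmax$, for some $\mu$. By the subdifferential sum rule, there is $g\in\partial m(x_{N+1})$ such that, with $\eta=-g-\nabla G^\top\mu$, each $u_i$ minimizes
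$$l_i(\max\{\rt,\|v\|\})-p_i^\top v\quad\text{over }\|v\|\le\rmax.$$
If $p_i\neq0$, replacing $v$ by $\max\{\rt,\|v\|\}\,p_i/\|p_i\|$ lowers this value unless it leaves $v$ unchanged. Thus $u$ is aligned. If $\eta=0$, then $x_{N+1}$ minimizes $m$ on $\{G=0\}$ and all $\|u_i\|\le\rt$, contrary to normality.
\end{proof}

Let $\chi$ be the minimal polynomial of $A_c$, and let $\mathcal F$ be the $\nu$-dimensional space of real solutions of $\chi(-d/dt)f=0$. Every projection $a^\top p(t)$ of a primer lies in $\mathcal F$.

\begin{lemma}\label{lem:zeros}
A nonzero $f\in\mathcal F$ changes sign at most $\nu-1+\omega t_f/\pi$ times in $(0,t_f)$.
\end{lemma}
\begin{proof}
See Appendix A.
\renewcommand{\qedsymbol}{}
\end{proof}

The next lemma, a form of the variation diminishing property of splines \cite{karlin}, carries this bound over to the grid. It covers the two end vertices as well.

\begin{lemma}\label{lem:moments}
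Let $f\in\mathcal F$ be nonzero and $c_i=\int\phi_if$. There are disjoint open intervals $I_1<\dots<I_{N+1}$ in $(0,t_f)$ such that $f$ takes a positive value in $I_i$ if $c_i\ge0$, and a negative value in $I_i$ if $c_i\le0$.
\end{lemma}
\begin{proof}
Let $F'=f$. For $1\le i\le N$, choose $\xi_i\in(t_i,t_{i+1})$ at which $F$ equals its mean over that edge. Put $\xi_0=0$ and $\xi_{N+1}=t_f$. Integration by parts gives
$$c_i=F(\xi_i)-F(\xi_{i-1})=\int_{\xi_{i-1}}^{\xi_i}f.$$
Take $I_i=(\xi_{i-1},\xi_i)$, and note that the analytic function $f$ does not vanish identically there.
\end{proof}

\begin{definition}
The grid is \emph{nonresonant} if, for every nonzero $f\in\mathcal F$, at most $\nu-1$ of the numbers $\int\phi_if$ vanish.
\end{definition}

\begin{lemma}\label{lem:resonance}
The grid is nonresonant if $\omega t_f<\pi$. In general, it is nonresonant for the matrix $sA_c$ for all $s>0$ outside a discrete set.
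\end{lemma}
\begin{proof}
If $\nu$ of the $c_i$ vanish, then $f$ has $\nu$ sign changes by Lemma \ref{lem:moments}. Lemma \ref{lem:zeros} excludes this when $\omega t_f<\pi$.

Now let $f_1,\dots,f_\nu$ be a basis of $\mathcal F$. Resonance for $sA_c$ means that $\det[\int\phi_{i_a}(t)f_b(st)\,dt]_{a,b}=0$ for some $i_1<\dots<i_\nu$. Each of these finitely many determinants is entire in $s$, and by the first part it is nonzero for small $s>0$.
\end{proof}

Scaling $A_c$ amounts to scaling the horizon, so for given $A_c$ and $N$ only isolated values of $t_f$ are resonant. We can now show that zeros and rotation of the primer draw on a single budget.

\begin{proposition}\label{prop:turning}
On a nonresonant grid, every $\eta\ne0$ satisfies $z\le\nu-1$ and
\begin{equation}\label{eq:turning}
\pi z+\sum_{i=1}^N\alpha_i\le\pi(\nu-1)+\omega t_f.
\end{equation}
\end{proposition}
\begin{proof}
By controllability, $p\not\equiv0$. Let $a\in\R^{n_u}$ be a standard Gaussian vector. Almost surely, $f=a^\top p$ is nonzero and $c_i=a^\top p_i$ vanishes exactly when $p_i$ does. Nonresonance gives $z\le\nu-1$. This proves \eqref{eq:turning} if all $p_i$ vanish, so suppose they do not.

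Give each vertex with $p_i\ne0$ the sign of $c_i$. Each maximal run of the other vertices has a neighbor that already has a sign, and we alternate signs along the run starting from that neighbor. This produces at least $z$ sign changes on edges that touch a zero. By Lemma \ref{lem:moments}, $f$ takes all the assigned signs in order. Lemma \ref{lem:zeros} therefore gives
$$z+\#\{i:c_ic_{i+1}<0\}\le\nu-1+\omega t_f/\pi.$$
The event $c_ic_{i+1}<0$ has probability $\alpha_i/\pi$, and taking expectations finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:main} hold, let $\rt\in(\rmin,\rmax]$, and put $\theta=\theta(\rt)$.
\begin{enumerate}
\item Problem \ref{prob:relaxed} has a solution with $E(u)\le K(\theta)+2$.
\item If it is normal, it has a solution with $E(u)\le K(\theta)$. If the grid is also nonresonant, every solution obeys this bound.
\item If it is normal and all its solutions satisfy \eqref{eq:rate}, then part 2 holds with $2(\nu-1)\le2n_x-2$ in place of $K(\theta)$.
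\end{enumerate}
\end{theorem}

\begin{proof}
Given $\eta\ne0$, call an edge \emph{bad} if it touches a vertex with $p_i=0$ or has $\alpha_i>\theta$. On a nonresonant grid, Proposition \ref{prop:turning} bounds the number of bad edges by
$$2z+\frac{\pi}{\theta}(\nu-1-z)+\frac{\omega t_f}{\theta}\le K(\theta).$$
Suppose that an edge is not bad and $u$ is aligned at both of its ends. The unit vector $b$ bisecting the angle between $p_i$ and $p_{i+1}$ then satisfies $b^\top u(t)\ge\rt\cos(\theta/2)=\rmin$ on the edge, so the edge is not violated. We distinguish three cases.

Case 1: the problem is normal and the grid is nonresonant. By Lemma \ref{lem:aligned}, every solution has $E(u)\le K(\theta)$. Also, $\|u_i\|<\rt$ at no more than $z\le\nu-1$ vertices.

Case 2: the problem is not normal and the grid is nonresonant. We adapt the two-phase idea of \cite{luo}. Take any solution. It has $\|u_i\|\le\rt$ for all $i$, and the compact set $S$ of controls with this property and the same final state consists of solutions. Fix $v$ with $\|v\|=\rt$. If the constant control $v$ lies in $S$, we are done.

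Otherwise, let $j$ be the largest index such that some $u\in S$ has $u_i=v$ for all $i<j$. Among these controls choose one minimizing $\|u_j-v\|$, which is positive. The point $\sum_{i>j}M_iu_i$ is not interior to the convex set
$$\Big\{\sum_{i>j}M_iw_i:\|w_i\|\le\rt\Big\}\subset\R^{n_x},$$
since otherwise we could move $u_j$ toward $v$ and compensate at later vertices. It therefore maximizes $\eta^\top x$ over this set for some $\eta\ne0$, which makes $u$ aligned at all $i>j$. Every violated edge is then bad or touches vertex $j$, so $E(u)\le K(\theta)+2$.

Case 3: the grid is resonant. By Lemma \ref{lem:resonance}, choose $s_k\uparrow1$ such that it is nonresonant for $s_kA_c$. This scaling preserves $\nu$ and controllability, and does not increase $\omega$. By Assumption \ref{as:main}.1, the admissible controls with all $\|u_i\|<\rmax$ are dense among the admissible controls. By Assumption \ref{as:main}.3, each of them becomes admissible for $s_kA_c$ after a correction that tends to zero.

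Hence Assumption \ref{as:main} holds for large $k$, the optimal values converge, and limit points of solutions are solutions. If the original problem is normal, so are the scaled ones for large $k$. Violating an edge and having $\|u_i\|<\rt$ are open conditions on $u$. The counts from Cases 1 and 2 thus pass to a limit point.

This proves parts 1 and 2. For part 3, the solutions obtained above in the normal case have $\|u_i\|<\rt$ at no more than $\nu-1$ vertices. As in \cite[Lemma 5]{kiami}, an edge touching none of these is not violated: for $\lambda\in[0,1]$,
$$\|(1-\lambda)u_i+\lambda u_{i+1}\|^2\ge\rt^2-\lambda(1-\lambda)\|u_{i+1}-u_i\|^2,$$
and the right side is at least $\rmin^2$ by \eqref{eq:rate}.
\end{proof}

In particular, for a normal problem with real spectrum, one solver call at a level $\rt$ fixed in advance achieves the bound $K(\theta(\rt))$, whatever the value of $N$.

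\section{Lower Bounds along the Edges}
We now turn to violations that no method can avoid.
\begin{definition}
An instance \emph{forces} $k$ edges if it satisfies \cite[Assumption 1]{kiami} and every admissible control has $E(u)\ge k$.
\end{definition}

The constructions in this section work for any costs $m$ and $l_i$. The first step is to make all admissible controls follow a given primer.

\begin{lemma}\label{lem:forcing}
Suppose that $[M_2\ \cdots\ M_N]$ has rank $n_x$ and $\eta\ne0$. Put $\bar u_i=\rmax p_i/\|p_i\|$ if $p_i\ne0$, and $\bar u_i=0$ otherwise. For $s\in(0,1)$, take
$$x_\textnormal{init}=0,\qquad G(x)=x-s\sum_iM_i\bar u_i.$$
\begin{enumerate}
\item The instance satisfies \cite[Assumption 1]{kiami}, and Problem \ref{prob:relaxed} is normal for $\rt<s\rmax$.
\item Given $\varepsilon>0$, for all $s$ close enough to $1$, every admissible $u$ has $\|u_i-\bar u_i\|<\varepsilon$ wherever $p_i\ne0$. The same holds at the other vertices if the columns of $[M_i]_{i:\,p_i=0}$ are linearly independent.
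\end{enumerate}
\end{lemma}
\begin{proof}
The control $s\bar u$ gives Slater's condition, and the rank hypothesis gives the controllability and surjectivity conditions. Every admissible $u$ satisfies
\begin{equation}\label{eq:support}
\sum_ip_i^\top u_i=s\rmax\sum_i\|p_i\|>0.
\end{equation}
Hence $\max_i\|u_i\|\ge s\rmax$, which excludes the zero control and gives normality.

Let $u$ be a limit of admissible controls as $s\uparrow1$. It satisfies \eqref{eq:support} with $s=1$, so $u_i=\bar u_i$ wherever $p_i\ne0$. The terminal constraint then reads $\sum_{p_i=0}M_iu_i=0$. Part 2 follows by compactness.
\end{proof}

The second step is to prescribe the primer.
\begin{lemma}\label{lem:chain}
Let $h=1$ and $N\ge n+1$, and let $Q:\R\to\R^{n_u}$ be a polynomial of degree exactly $n-1$. There are a controllable system with $n_x=\nu=n$ and nilpotent $A_c$, and a vector $\eta\neq0$, such that $p_i=Q(t_i)$ at all interior vertices. Any $n$ of the matrices $M_i$ together have rank $n$.
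\end{lemma}
\begin{proof}
The map $P\mapsto\int_{-1}^1(1-|\tau|)P(\cdot+\tau)\,d\tau$ preserves leading terms of polynomials. So $Q$ is the image of some
$$P(t)=\sum_{j=0}^{n-1}b_j\frac{(t_f-t)^j}{j!},\qquad b_{n-1}\ne0.$$
Let $A_c$ have ones on the superdiagonal and zeros elsewhere, let $B_c$ have rows $b_0^\top,\dots,b_{n-1}^\top$, and let $\eta$ be the first basis vector. Then $p=P$, and the system is controllable because $b_{n-1}\neq0$. The rank statement is the bound $z\le n-1$ of Proposition \ref{prop:turning}, applied to every nonzero vector of $\R^n$.
\end{proof}

It remains to find polynomials that turn by more than $\theta$ on many edges. We identify $\R^2$ with $\mathbb C$ and begin with a straight line.

\begin{lemma}\label{lem:line}
Let $0<\theta<\pi/2$, $a>0$ and $\tau\in\R$. The angle between $\tau-\frac12+\iu a$ and $\tau+\frac12+\iu a$ exceeds $\theta$ if and only if
$$\tau^2+\big(a-\tfrac12\cot\theta\big)^2<\tfrac14\csc^2\theta.$$
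If $a=\frac12\cot\theta$, the angle is at most $2\theta$.
\end{lemma}
\begin{proof}
The cotangent of the angle is $(\tau^2+a^2-\frac14)/a$. Comparing it with $\cot\theta$ gives the first claim. For $a=\frac12\cot\theta$ it is at least $(a^2-\frac14)/a=\cot2\theta$.
\end{proof}

Powers of a line turn unevenly, and for small $\theta$ they lose a factor $\pi$ against \eqref{eq:turning}. To use almost the whole budget on a uniform grid, the primer must turn at an almost constant speed.

\begin{lemma}\label{lem:spiral}
There is an absolute constant $C$ with the following property. For all $n\ge2$ and $0<\theta<\pi/2$, there are a complex polynomial $Q$ of degree $n-1$ without real zeros and an integer
$$k\ge\max\{n-1,\ \pi(n-C\log^2n)\}/\theta$$
such that the angle between $Q(j)$ and $Q(j+1)$ exceeds $\theta$ for $j=1,\dots,k$.
\end{lemma}
\begin{proof}
See Appendix B.
\renewcommand{\qedsymbol}{}
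\end{proof}

\begin{theorem}\label{thm:lower}
Fix $0<\rmin<\rmax$ and put $\theta=\theta(\rmax)$.
\begin{enumerate}
\item For every $n_x\ge2$, some instance with $n_u=1$ and nilpotent $A_c$ forces $2n_x-2$ edges. If $\rmax>2\rmin/\sqrt3$, it can be chosen to satisfy the rate assumption.
\item If $\theta<\pi/2$, then for every $n_x\ge2$, some instance with $n_u=2$ and nilpotent $A_c$ forces
$$\max\{n_x-1,\ \pi(n_x-C\log^2n_x)\}/\theta$$
edges.
\item For every sufficiently large value of $\omega t_f$, some instance with $n_x=n_u=2$ forces $\omega t_f/\theta-3$ edges.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we apply Lemma \ref{lem:forcing} with a small $\varepsilon$, and use the fact that violating an edge is an open condition on its two end values. Write $n=n_x$.

Part 1: apply Lemma \ref{lem:chain} with $N=2n$ and $Q(t)=\prod_{j=1}^{n-1}(t-2j)$. The primer vanishes at $n-1$ nonadjacent interior vertices. This exhausts \eqref{eq:turning}, so there are no other zeros and all $\alpha_i=0$. The columns $M_i$ at the zeros are independent by Lemma \ref{lem:chain}. Hence every admissible control is close to $\bar u$ at all vertices, and violates both edges at each zero.

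Moreover, $|\bar u_{i+1}-\bar u_i|\le\rmax$ for all $i$. If $\rmax>2\rmin/\sqrt3$, there is $\rho<\rmax$ with $\delta(\rho)>\rmax$. Choose $2\varepsilon<\delta(\rho)-\rmax$ and $s>\rho/\rmax$. Then all admissible controls satisfy \eqref{eq:rate} strictly for every $\rt\ge\rho$, and the normal range extends beyond $\rho$. This is the rate assumption.

Part 2: apply Lemma \ref{lem:chain} to the polynomial of Lemma \ref{lem:spiral}, with $N=\max\{k+2,n+1\}$. There are $k$ interior edges with $\alpha_i>\theta$. At the midpoint of each, $\|\bar u\|=\rmax\cos(\alpha_i/2)<\rmin$.

Part 3: take the oscillator $\dot x=\iu\omega x+u$ on $\mathbb C$ and $N=\lceil\omega t_f/\theta\rceil-1$. For large $\omega t_f$,
$$\theta<\omega h\le\theta(1+1/N)<2\pi-\theta.$$
At an interior vertex, $M_i$ is multiplication by $\gamma e^{\iu\omega(t_f-t_i)}$, where $\gamma=4\sin^2(\omega h/2)/(\omega^2h)>0$. The rank hypothesis thus holds, and $\eta=e^{\iu\omega t_f}$ gives $p_i=\gamma e^{\iu\omega t_i}$. All $N-2$ interior edges have $\alpha_i>\theta$, and we conclude as in part 2.
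\end{proof}

By compactness, the same edges are forced after any sufficiently small change of the matrices $M_i$ and of the target. A small random perturbation of $A$ therefore does not help. Also, $n_u$ parallel copies of the system in part 1, with $\eta$ supported on one copy, force $2(\nu-1)$ edges by the same proof. So the coefficient $2$ does not come from the scalar control set being disconnected.

Theorems \ref{thm:upper}.3 and \ref{thm:lower}.1 answer our first question. As for the second, Theorem \ref{thm:lower}.3 shows that without the rate assumption no bound in terms of $n_x$ alone is possible, for any ratio $\rmax/\rmin$. For real spectra there is a threshold.

\begin{corollary}\label{cor:threshold}
Fix $0<\rmin<\rmax$. Every instance that satisfies Assumption \ref{as:main} and has $\omega=0$ has an admissible control with $E(u)\le2n_x+2$ if and only if $\rmax\ge\sqrt2\,\rmin$.
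\end{corollary}
\begin{proof}
The condition is equivalent to $\theta=\theta(\rmax)\ge\pi/2$. If it holds, Theorem \ref{thm:upper}.1 with $\rt=\rmax$ gives $E(u)\le2\nu\le2n_x$. If it fails, then $\pi/\theta>2$, and Theorem \ref{thm:lower}.2 forces more than $2n_x+2$ edges for large $n_x$.
\end{proof}

\section{The Cost of an Edge Budget}
The targets in Section III lie near the boundary of the reachable set. In this section, we show that the obstruction persists, as a loss of optimality, even with no terminal constraint and arbitrarily large $\rmax$.

Take the fuel cost $l_i(\sigma)=w_i\sigma$ with the trapezoidal weights $w_i=\int\phi_i$. Write $J=J_{\rmin}$, and let $J^*$ be its minimum over the admissible controls.

\begin{definition}
The \emph{price} of a budget of $k$ edges is
$$\Delta_k=\frac{\inf\{J(u):u\text{ admissible},\ E(u)\le k\}-J^*}{\rmin t_f}.$$
\end{definition}
The denominator is the fuel burned at minimum throttle.

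\begin{theorem}\label{thm:price}
Let $\rmax\ge\sqrt2\,\rmin$, $n\ge2$ and $\Omega\ge0$. Put $\Theta=\pi(n-1)+\Omega$, and let $k\ge2\Theta/\pi$ be an integer. Consider the instances with fuel cost that satisfy Assumption \ref{as:main}, $n_x\le n$ and $\omega t_f\le\Omega$.
\begin{enumerate}
\item All of them have $\Delta_{k+2}\le\frac15(\Theta/k)^2$.
\item One of them has $\Delta_k\ge c\,(\Theta/k)^2$, where $c>0$ is an absolute constant. It has $n_u=2$, a linear terminal cost and no terminal constraint. Its system, grid and cost do not depend on $\rmax$, and it satisfies the rate assumption when $\rmax$ is large enough.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, choose $\rt=\rmin\sec(\Theta/(2k))\le\sqrt2\,\rmin$. Then $\theta(\rt)=\Theta/k\le\pi/2$, so $K(\theta(\rt))\le k$. Let $u$ be the solution from Theorem \ref{thm:upper}.1, and let $u^0$ attain $J^*$. We have
$$J(u)\le J_{\rt}(u)\le J_{\rt}(u^0)\le J^*+(\rt-\rmin)t_f.$$
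The claim follows from $\sec x-1\le0.7x^2$ on $[0,\pi/4]$. For part 2, see Appendix C.
\end{proof}

Take $\Omega=0$ and $k=2n+2$, so that $\Theta/k\ge\pi/6$. In every dimension $n_x\ge2$, there is then an instance satisfying the assumptions of \cite{kiami} on which any admissible control with at most $2n_x+2$ violated edges pays a price bounded below by a positive absolute constant. We have not tried to optimize this constant.

\section{Results for the Double Integrator}
The test problem of \cite{kiami} is the double integrator $\ddot y=u$, for which $n_x=2n_u$, $\nu=2$ and $\omega=0$. Its worst case can be computed exactly. Put
$$K_2(\theta)=\begin{cases}\lceil\csc\theta\rceil&\text{if }\theta<\pi/2,\\2&\text{otherwise.}\end{cases}$$

\begin{proposition}\label{prop:double}
Consider the double integrator with $n_u\ge2$ under Assumption \ref{as:main}. If Problem \ref{prob:relaxed} is normal and $\rt>\rmin$, then every solution has $E(u)\le K_2(\theta(\rt))$. Conversely, some choice of grid and target forces $K_2(\theta(\rmax))$ edges.
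\end{proposition}
\begin{proof}
Scale time so that $h=1$. The primers are exactly the affine functions $p:\R\to\R^{n_u}$. Hence $p_i=p(t_i)$ at interior vertices, while $p_1=\frac12p(\frac13)$ and $p_{N+1}=\frac12p(t_f-\frac13)$.

For $\theta=\theta(\rt)\ge\pi/2$, the upper bound is Theorem \ref{thm:upper}.2. For $\theta<\pi/2$ we count the bad edges from its proof. If $p$ stays on a line through the origin, then all $\alpha_i\in\{0,\pi\}$, and \eqref{eq:turning} allows at most $2\le\lceil\csc\theta\rceil$ bad edges. Otherwise, after scaling and a choice of orthonormal coordinates in its plane, $p(t)=t-t_0+\iu a$ with $a>0$. Then $z=0$, and $\alpha_i$ is at most the angle between $p(t_i)$ and $p(t_{i+1})$. By Lemma \ref{lem:line}, the midpoints of the bad edges lie in an open interval of length $\csc\theta$, so there are at most $\lceil\csc\theta\rceil$ of them.

For the converse, let $\theta=\theta(\rmax)$ and apply Lemma \ref{lem:forcing}. Its rank hypothesis holds for $N\ge3$ by Proposition \ref{prop:turning}. If $\theta<\pi/2$, take $k=\lceil\csc\theta\rceil$, $N=k+2$ and $p(t)=t-N/2+\frac{\iu}{2}\cot\theta$. All $k$ interior edges have $\alpha_i>\theta$ by Lemma \ref{lem:line}. If $\theta\ge\pi/2$, take $N=4$ and $p(t)=(t-2)e$ with $e\ne0$. Only $p_3$ vanishes and $M_3$ has independent columns, so both edges at vertex $3$ are forced.
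\end{proof}

The experiment in \cite{kiami} has $n_x=6$ and $\rmin=4$, and its search ends at $\rt\approx4.098$, where $\csc\theta(\rt)\approx2.36$. The guarantee given there is $14$ edges. Proposition \ref{prop:double} guarantees $3$ at the same $\rt$, with no rate constraint, on every grid for which the problem is normal.

\section{Conclusion}
The number of edges that a piecewise linear control must violate is governed by the total turning of the primer. For normal problems with an inactive rate constraint, the worst case is $2n_x-2$. Under Assumption \ref{as:main} alone it is at most $K(\theta(\rmax))+2$, and no coefficient of $K$ can be lowered. For real spectra, the worst case is therefore $(1+o(1))\max\{2,\pi/\theta\}\,n_x$ as $n_x\to\infty$, with $\theta=\theta(\rmax)$.

Two gaps remain. We do not know whether the term $\log^2n_x$ in Theorem \ref{thm:lower}.2 has the right order. We have also shown the dimension and frequency terms of $K$ to be optimal only separately, so when both are large, our bounds match only within a factor $2+o(1)$.

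\begin{thebibliography}{99}
\bibitem{ploen}
B.~A\c{c}{\i}kme\c{s}e and S.~R. Ploen, ``Convex programming approach to powered descent guidance for Mars landing,'' \emph{Journal of Guidance, Control, and Dynamics}, vol.~30, no.~5, 2007.

\bibitem{blackmore}
B.~A\c{c}{\i}kme\c{s}e and L.~Blackmore, ``Lossless convexification of a class of optimal control problems with non-convex control constraints,'' \emph{Automatica}, vol.~47, no.~2, pp. 341--347, 2011.

\bibitem{kiami}
S.~Kiami, ``Lossless convexification for linear systems with piecewise linear controls,'' arXiv:2411.18004, 2024.

\bibitem{luo}
D.~Luo, K.~Echigo, and B.~A\c{c}{\i}kme\c{s}e, ``Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems,'' \emph{Automatica}, vol.~183, 2026.

\bibitem{pointing}
D.~Luo, F.~Spada, and B.~A\c{c}{\i}kme\c{s}e, ``Discrete lossless convexification for pointing constraints,'' arXiv:2501.06931, 2025.

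\bibitem{upadhyay}
V.~Upadhyay, S.~Ganguly, and D.~Chatterjee, ``Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control,'' arXiv:2607.12109, 2026.

\bibitem{milnor}
J.~W. Milnor, ``On the total curvature of knots,'' \emph{Annals of Mathematics}, vol.~52, 1950.

\bibitem{ky}
A.~Khovanskii and S.~Yakovenko, ``Generalized Rolle theorem in $\R^n$ and $\mathbb C$,'' \emph{Journal of Dynamical and Control Systems}, vol.~2, 1996.

\bibitem{voorhoeve}
M.~Voorhoeve, ``On the oscillation of exponential polynomials,'' \emph{Mathematische Zeitschrift}, vol.~151, 1976.

\bibitem{qin}
S.~Qin, G.~Wang, and H.~Yu, ``On switching properties of time optimal controls for linear ODEs,'' arXiv:1911.07475, 2019.

\bibitem{dalin}
O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.

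\bibitem{karlin}
S.~Karlin, \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem{jawecki}
T.~Jawecki and P.~Singh, ``Unitary rational best approximations to the exponential function,'' arXiv:2312.13809, 2023.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:zeros}.}
The argument iterates Voorhoeve's complex Rolle inequality \cite{voorhoeve}. We give it in full because we need the exact constants.

\begin{proof}
Let $\lambda_1,\dots,\lambda_\nu$ be the roots of $\chi(-\lambda)$ with multiplicity, ordered so that $\beta_j=\im\lambda_j$ is nondecreasing. Then $\beta_1=-\omega$ and $\beta_\nu=\omega$. For $g$ in the complexification of $\mathcal F$, put $g_0=g$ and $g_j=g_{j-1}'-\lambda_jg_{j-1}$, so that $g_\nu=0$.

Call $g$ \emph{regular} if $g_0,\dots,g_{\nu-1}$ have no zeros in $[0,t_f]$. For $j<\nu$, the condition $g_j(0)=0$ defines a subspace of real codimension two. Each irregular $g$ is a time translate of an element of one of these subspaces. The irregular functions thus form a null set, and the regular ones are dense.

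Let $g$ be regular, and define
$$V(g_j,\beta)=\int_0^{t_f}\big|\im(g_j'/g_j)-\beta\big|\,dt.$$
Fix $1\le j<\nu$ and put $w=g_j/g_{j-1}$. Then
\begin{align*}
\im(g_{j-1}'/g_{j-1})-\beta_j&=\im w,\\
\im(g_j'/g_j)-\beta_j&=\im w+\im(w'/w).
\end{align*}
The analytic function $\im w$ vanishes either identically or at finitely many points of $[0,t_f]$. In both cases, the Lipschitz function $\psi=|\operatorname{Arg}w|\in[0,\pi]$ satisfies $\psi'=\operatorname{sgn}(\im w)\im(w'/w)$ almost everywhere. Therefore
$$|\im w+\im(w'/w)|\ge|\im w|+\psi'$$
almost everywhere. Integrating gives
\begin{align*}
V(g_{j-1},\beta_j)&\le\pi+V(g_j,\beta_j)\\
&\le\pi+(\beta_{j+1}-\beta_j)t_f+V(g_j,\beta_{j+1}).
\end{align*}
Since $g_\nu=0$, we have $V(g_{\nu-1},\beta_\nu)=0$. Summing over $j$,
\begin{equation}\label{eq:V}
V(g,-\omega)\le\pi(\nu-1)+2\omega t_f.
\end{equation}

Now let $f$ have $r$ sign changes, and let regular functions $g$ tend to $f$. Cover the zeros of $f$ in $[0,t_f]$ by disjoint relatively open intervals, one for each zero, of total length $\varepsilon$. Outside these intervals $\im(g'/g)\to0$ uniformly, so the contribution to $V(g,-\omega)$ tends to $\omega(t_f-\varepsilon)$. On an interval $(a,b)$ around a sign change, $\int_a^b\im(g'/g)$ is an argument of $g(b)/g(a)$, and this ratio tends to a negative number. That interval contributes at least $\pi-\omega(b-a)-o(1)$. Thus \eqref{eq:V} yields
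$$\pi r+\omega t_f-2\omega\varepsilon\le\pi(\nu-1)+2\omega t_f,$$
and we let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spiral}.}
\begin{proof}
We give one polynomial for each term of the maximum.

For the first, put $\theta'=\theta/(n-1)$ and $k=\lceil\csc\theta'\rceil>(n-1)/\theta$, and take
$$Q(t)=\big(t-1-\tfrac k2+\tfrac{\iu}{2}\cot\theta'\big)^{n-1}.$$
For $1\le j\le k$, the midpoint of $[j,j+1]$ is within $(k-1)/2<\frac12\csc\theta'$ of $1+k/2$. By Lemma \ref{lem:line}, the linear factor turns on that interval by an angle in $(\theta',2\theta']$. So $Q$ turns by an angle in $(\theta,2\theta]\subset(\theta,\pi)$.

For the second, we use a row of equally spaced roots. Equal spacing also arises for the poles of unitary rational approximations of $e^{\iu\omega t}$ at their limiting frequency \cite{jawecki}. We lift the row off the real axis to even out the speed, and add roots at dyadic heights to compensate for its two ends. Put
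$$y=\lceil\ln n\rceil,\quad L=\lceil\log_2n\rceil,\quad H=n-2-4y(L+1).$$
We will obtain
\begin{equation}\label{eq:k}
k\ge\frac\pi\theta(H-8y-3)=\frac\pi\theta\big(n-4y(L+3)-5\big),
\end{equation}
which suffices. We may assume $H>8y$, since otherwise the right side is negative. The polynomial
$$R(t)=\prod_{j=0}^H(t-j-\iu y)\prod_{\ell=0}^L\big[(t-\iu2^\ell)(t-H-\iu2^\ell)\big]^{2y}$$
has degree $n-1$. On the real line, its argument increases at the speed
$$v(t)=\sum_{j=0}^H\frac{y}{(t-j)^2+y^2}+2yS(t)+2yS(H-t),$$
where $S(t)=\sum_{\ell=0}^L2^\ell/(t^2+4^\ell)$.

Let $4y\le t\le H-4y$. By Poisson summation,
$$\sum_{j\in\mathbb Z}\frac{y}{(t-j)^2+y^2}=\frac{\pi\sinh2\pi y}{\cosh2\pi y-\cos2\pi t},$$
which lies between $\kappa:=\pi\tanh\pi y$ and $\pi\coth\pi y$. The terms with $j<0$ add up to at most $y/t$, and those with $j>H$ to at most $y/(H-t)$.

Next, $tS(t)=\sum_\ell(q_\ell+q_\ell^{-1})^{-1}$ with $q_\ell=2^\ell/t$. Since $1\le t\le2^L$, at least two of the $q_\ell$ lie in $[\frac12,2]$, which gives $tS(t)\ge\frac45$. Also $tS(t)\le\sum_\ell\min\{q_\ell,q_\ell^{-1}\}\le4$. The same bounds hold at $H-t$. The added roots thus more than make up for the omitted terms, and
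$$\kappa<v(t)\le\pi\coth\pi y+4<3\kappa,$$
where the last step uses $y\ge1$.

Finally, put $Q(t)=R(4y+(t-1)\theta/\kappa)$ and $k=\lfloor\kappa(H-8y)/\theta\rfloor$. For $1\le j\le k$, the argument of $Q$ increases on $[j,j+1]$ by an amount in $(\theta,3\theta)\subset(\theta,2\pi-\theta)$. The angle between $Q(j)$ and $Q(j+1)$ therefore exceeds $\theta$. Since $\kappa\ge\pi(1-2e^{-2\pi y})\ge\pi(1-2/n)$ and $\pi/\theta>1$, we have \eqref{eq:k}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}.2.}
\begin{proof}
Take $h=1$ and $N=t_f=2k+2$. There are $2k$ interior edges, and $t_f\le3k$ because $k\ge2$. We first find a system and a primer with
\begin{equation}\label{eq:flat}
\tfrac13<\|p_i\|<\tfrac23,\qquad\frac{\Theta}{40k}<\alpha_i<\pi
\end{equation}
at all interior vertices and edges, respectively. We also arrange that $p_1,p_{N+1}\ne0$ and $\alpha_1,\alpha_N<\pi$.

Case 1: $\Omega\ge\Theta/2$. Use the oscillator of Theorem \ref{thm:lower}.3 with $\omega=\Omega/t_f\in[\Theta/(6k),\pi/4]$. Interior edges have $\alpha_i=\omega$, and scaling $\eta$ gives \eqref{eq:flat}. The conditions at the ends hold because $p(t)$ turns by at most $\pi/2$ over two edges.

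Case 2: $\pi d>\Theta/2$, where $d=n-1$. Let $R=T_d+\iu T_{d-1}$, where $T_j$ is the $j$th Chebyshev polynomial. For $x=\cos\vartheta\in[-\frac12,\frac12]$,
\begin{gather*}
|R(x)|^2=1+\cos\vartheta\cos((2d-1)\vartheta)\in[\tfrac12,\tfrac32],\\
W:=T_d'T_{d-1}-T_dT_{d-1}'=d-\frac12+\frac{\sin((2d-1)\vartheta)}{2\sin\vartheta}.
\end{gather*}
We have $d/2\le W\le2d$. Indeed, $W=1$ for $d=1$ and $W=1+2x^2$ for $d=2$, while for $d\ge3$ it suffices that the last fraction is at most $1/\sqrt3$ in absolute value. So the argument of $R$ is monotone, with speed $W/|R|^2\in[d/3,4d]$.

Apply Lemma \ref{lem:chain} to $Q(t)=\frac12R((t-k-1)/(2k))$. Since $k\ge2d$, interior edges have $d/(6k)\le\alpha_i\le2d/k\le1$, and \eqref{eq:flat} follows. The determinants $\det(p_1,p_2)$ and $\det(p_N,p_{N+1})$ are polynomials in the entries of $B_c$, and they are nonzero when $p(t)=(1,t)^\top$. A small change of $B_c$ thus makes both nonzero, while preserving \eqref{eq:flat} and the rank conditions.

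In either case, take $x_\textnormal{init}=0$, $m(x)=-\eta^\top x$ and no terminal constraint. The instance satisfies \cite[Assumption 1]{kiami} and is normal for every $\rt$. The objective separates:
$$J_{\rt}(u)=\sum_i\big(w_i\max\{\rt,\|u_i\|\}-p_i^\top u_i\big).$$
With $e_i=p_i/\|p_i\|$, its minimizers have $u_i=r_ie_i$ and $\rt\le r_i\le\rmax$. As $\rt\uparrow\rmax$, the norms $\|u_{i+1}-u_i\|$ tend to $2\rmax\sin(\alpha_i/2)$, while $\delta(\rt)$ tends to $2\rmax\sin(\theta(\rmax)/2)$. The rate assumption therefore holds once $\theta(\rmax)>\max_i\alpha_i$, which is true for large $\rmax$.

It remains to bound the price. The difference $J(u)-J^*$ is the sum of the excesses $X_i\ge0$ of the individual terms over their minima. At an interior vertex $w_i=1$, and with $r=\max\{\rmin,\|u_i\|\}$,
\begin{align*}
X_i&=(1-\|p_i\|)(r-\rmin)+\|p_i\|(r-e_i^\top u_i)\\
&\ge\tfrac13(2r-\rmin-e_i^\top u_i).
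\end{align*}
Consider an interior edge that is not violated. Separating its segment from the open ball of radius $\rmin$ gives a unit vector $b$ with $b^\top u\ge\rmin$ at both ends. By \eqref{eq:flat}, at one of the ends, say $i$, the angle $\beta$ between $b$ and $e_i$ exceeds $\Theta/(80k)$.

Choose $\lambda\ge1$ with $\|e_i+\lambda b\|=2$. Then $2r\ge e_i^\top u_i+\lambda\rmin$ by the Cauchy--Schwarz inequality. Expanding the norm gives $(\lambda-1)(\lambda+3)=2\lambda(1-\cos\beta)$, so $\lambda-1\ge(1-\cos\beta)/2\ge\beta^2/\pi^2$. Hence
$$X_i\ge\frac{\rmin(\lambda-1)}{3}\ge\frac{\rmin}{3\pi^2}\Big(\frac{\Theta}{80k}\Big)^2.$$
If $E(u)\le k$, then at least $k$ interior edges are not violated. Each vertex lies on at most two of them, so this estimate holds at no fewer than $k/2\ge t_f/6$ vertices. Summing gives $\Delta_k\ge c\,(\Theta/k)^2$ with $c=1/(18\cdot80^2\pi^2)$.
\end{proof}

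\end{document}
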